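\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\dsig}{\,\frac{{\rm d}\sigma}{\sigma}}

\begin{document}

\title[Density theorems with arbitrary measure]{Density theorems for radial basis function networks with variable exponent and arbitrary measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Izuki, Noi, Sawano and Tanaka carried the density theorem of Park and Sandberg over to Lebesgue spaces with variable exponent. We prove that, for an integrable radial kernel with non-zero integral, the theorem holds in every order continuous Banach function space over every Radon measure, provided that the norm of a neuron is locally bounded in its parameters. No translation invariance, growth condition or maximal inequality is needed. For non-radial kernels in dimension $n\ge2$ the corresponding statement is false, and we find the exact threshold. For every bounded exponent $p(\cdot)\ge1$, density holds for weights $w(x)\le C(1+|x|)^{p(x)-1}$, and $C$ cannot be replaced by any function tending to infinity. Herz spaces are treated as an application.
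\end{abstract}

\maketitle

\section{Introduction}

A radial basis function network produces a finite sum of neurons $\phi((x-z)/\sigma)$, whose coefficients, centers $z$ and widths $\sigma$ are chosen to make a cost small. In a cost of the form $\int|{\rm error}(x)|^{p(x)}\dd\mu(x)$ there are two choices to be made:
\begin{itemize}
\item the \textbf{exponent} $p(\cdot)$ decides how severely a large error at a given input is penalized;
\item the \textbf{measure} $\mu$ decides how much each region of the input space counts.
\end{itemize}
We ask for which choices the networks are dense in the resulting function space.

For Lebesgue measure and a constant exponent $1\le p<\infty$, Park and Sandberg \cite{PS} proved density when $\phi\in L^1\cap L^p$ and $\int\phi\ne0$; see also Kahane \cite{Kahane} for $p=1$. Izuki, Noi, Sawano and Tanaka \cite[Theorem 3.9]{INST} treated Lebesgue measure and variable exponents with $1<p_-\le p_+<\infty$, and they also treated Schwartz kernels in Herz spaces. Feichtinger and Gumber \cite[Theorem 3]{FG} obtained density for Schwartz kernels in Banach spaces of tempered distributions on which translations and modulations have polynomially bounded norms. Bui and Laugesen \cite{BL} studied the dual uniqueness problem for functions of polynomial growth and kernels with matching moments. Networks of ridge type in variable exponent spaces are considered by Capel and Oc\'ariz \cite{CO}.

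In the results above on translates and dilates, the structure of the space, or the decay of the kernel, controls the tails of the neurons as $\sigma\to0$. For a general measure there is no such control. We show that the outcome then depends on the symmetry of the kernel.
\begin{itemize}
\item For \textbf{radial kernels}, density holds for every bounded exponent and every Radon measure, and indeed in every order continuous Banach function space, as soon as the neurons have locally bounded norms (Theorem \ref{thm:radial}).
\item For \textbf{general kernels}, density holds for weights up to the order $(1+|x|)^{p(x)-1}$ (Theorem \ref{thm:weighted}). If $n\ge2$, this order is optimal for each exponent, even among smooth non-negative kernels (Theorem \ref{thm:sharp}). We also find the optimal order for kernels with a prescribed finite moment.
\end{itemize}

As in Cybenko \cite{Cybenko} and in \cite{PS,INST}, the Hahn--Banach theorem turns density into a uniqueness problem. Our solution of that problem for radial kernels uses three classical ideas: Calder\'on's reproducing formula \cite{Calderon}, Ingham's construction of rapidly decreasing band-limited functions as products \cite{Ingham}, and the logarithmic integral argument behind Beurling's gap theorem \cite[Chapter VII]{Koosis}. We prove the versions that we need.

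Our notation is as follows.
\begin{itemize}
\item $\chi_E$ is the characteristic function of $E$, $B(r)=\{x\in\R^n:|x|<r\}$, and $\mathcal C_l=B(2^l)\setminus B(2^{l-1})$ for $l\ge1$.
\item $\phi_\sigma(x)=\sigma^{-n}\phi(x/\sigma)$ and $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}\dd x$.
\item $\varsigma$ is the area of the unit sphere. For $n=1$ we have $\varsigma=2$, and radial means even.
\end{itemize}

Section \ref{s2} contains the preliminary facts. The results are stated and proved in Section \ref{s3}.

\section{Preliminaries}\label{s2}

Section \ref{s2.1} defines the spaces and Section \ref{s2.2} describes their functionals. Section \ref{s2.3} supplies two tools from Fourier analysis.

\subsection{Variable exponents and function spaces}\label{s2.1}

Let $\mu$ be a Radon measure on $\R^n$. An \emph{exponent} is a Borel function $p:\R^n\to[1,\infty)$ with $p_+=\sup p<\infty$. The space $L^{p(\cdot)}({\rm d}\mu)$ is defined by the modular and the norm
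\[
\rho(f)=\int|f(x)|^{p(x)}\dd\mu(x),\qquad
\|f\|_{L^{p(\cdot)}({\rm d}\mu)}=\inf\{t>0:\rho(f/t)\le1\}.
\]
We omit ${\rm d}\mu$ for Lebesgue measure. The unit ball is $\{\rho\le1\}$, and by convexity the norm of $f$ is at most $\max(1,\rho(f))$.

\begin{definition}
A Banach space $X$ of real Borel functions, identified when equal $\mu$-a.e., is an \emph{order continuous Banach function space} if:
\begin{enumerate}
\item $|f|\le|g|$ and $g\in X$ imply $f\in X$ and $\|f\|_X\le\|g\|_X$;
\item $\chi_{B(r)}\in X$ for all $r>0$;
\item $f_k\in X$ and $f_k\downarrow0$ $\mu$-a.e.\ imply $\|f_k\|_X\to0$.
\end{enumerate}
\end{definition}

By dominated convergence, $L^{p(\cdot)}({\rm d}\mu)$ is such a space. From now on $X$ denotes an arbitrary space of this kind.

\subsection{Duality}\label{s2.2}

The following lemma is standard.

\begin{lemma}\label{lem:dual}
If a linear subspace $V\subset X$ is not dense, then there is a non-zero $v\in L^1_{\rm loc}({\rm d}\mu)$ such that ${\rm d}\nu=v\dd\mu$ satisfies
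\[
\int|f|\dd|\nu|\le\|f\|_X\quad(f\in X),\qquad \int f\dd\nu=0\quad(f\in V).
\]
\end{lemma}

\begin{proof}
The Hahn--Banach theorem gives $T\in X^*$ of norm $1$ that vanishes on $V$. By (3), $E\mapsto T(\chi_E)$ is countably additive inside each ball. The Radon--Nikodym theorem gives $v$ with $T(f)=\int fv\dd\mu$ for bounded $f$ of bounded support. Testing on $\min(|f|,k)\chi_{B(k)}\operatorname{sgn}v$ yields the inequality. The truncations of any $f\in X$ converge to $f$ by (3), so $v$ represents $T$ on all of $X$.
\end{proof}

\subsection{Band-limited functions}\label{s2.3}

\begin{lemma}\label{lem:log}
Let $F$ be entire with $|F(\zeta)|\le e^{\tau|\operatorname{Im}\zeta|}$, and let $t_0\in[-L,L]$ satisfy $F(t_0)\ne0$. Then
\[
\mathcal L:=\int_\R\log\frac1{|F(t)|}\,\frac{{\rm d}t}{1+t^2}\le C_L\Big(\tau+\log\frac1{|F(t_0)|}\Big).
\]
\end{lemma}

\begin{proof}
The Poisson inequality for bounded holomorphic functions, applied to $F(\zeta)e^{\pm i\tau\zeta}$ in the two half-planes, gives
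\[
\log|F(\zeta)|\le\tau|\operatorname{Im}\zeta|+\frac{|\operatorname{Im}\zeta|}{\pi}\int_\R\frac{\log|F(t)|}{|t-\zeta|^2}\dd t .
\]
Hence $\log|F(t_0+e^{i\theta})|\le\tau-c_L|\sin\theta|\,\mathcal L$. Average over $\theta$ and use the subharmonicity of $\log|F|$.
\end{proof}

Fix a radial Schwartz function $\Lambda$ with $\chi_{B(2)}\le\widehat\Lambda\le\chi_{B(3)}$. Let $\Omega$ be the Fourier transform of a smooth, compactly supported, radial probability density. After a dilation we may assume that
\[
|\Omega(x)|\le\min(1,1/|x|).
\]
Fix a negative power $c_0$ of $2$ such that this density is supported in $B(1/(8c_0))$.

\begin{definition}
A \emph{filter of frequency $\lambda$} is a finite product
\[
\Theta(x)=\lambda^n\Lambda(\lambda x)\prod_i\Omega(x/r_i)^{k_i},
\]
where $r_i>0$, the $k_i$ are non-negative integers, and $\sum_ik_i/r_i\le8c_0\lambda$.
\end{definition}

Then $\widehat\Theta$ is the convolution of $\widehat\Lambda(\cdot/\lambda)$ with a probability measure on $B(\lambda)$. Therefore
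\begin{equation}\label{eq:filter}
\chi_{B(\lambda)}\le\widehat\Theta\le\chi_{B(4\lambda)},\qquad \int\Theta=1,\qquad|\Theta(x)|\le\lambda^n|\Lambda(\lambda x)|.
\end{equation}

\section{Main results}\label{s3}

Section \ref{s3.1} treats radial kernels and Section \ref{s3.2} treats general ones. Both results are applied to Herz spaces in Section \ref{s3.3}. In Section \ref{s3.4} we show that density fails beyond the range found in Section \ref{s3.2}.

\subsection{Park--Sandberg \cite{PS} (1993): radial kernels}\label{s3.1}

\begin{definition}
For a Borel function $\phi:\R^n\to\R$, let $S_1$ be the linear span of the functions $\phi((\cdot-z)/\sigma)$ with $\sigma>0$ and $z\in\R^n$. We call $\phi$ \emph{admissible for $X$} if $S_1\subset X$ and $\|\phi((\cdot-z)/\sigma)\|_X$ is bounded on each compact set of parameters $(\sigma,z)\in(0,\infty)\times\R^n$.
\end{definition}

For example, $\phi$ is admissible if the neuron depends continuously in $X$ on its parameters. Nothing is required as $\sigma\to0$ or $|z|\to\infty$.

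\begin{theorem}\label{thm:radial}
Let $\phi\in L^1(\R^n)$ be radial with $\int\phi\ne0$. Then $S_1$ is dense in every order continuous Banach function space for which $\phi$ is admissible. In particular, for every Radon measure $\mu$ and every exponent $p(\cdot)$, admissibility implies density in $L^{p(\cdot)}({\rm d}\mu)$.
\end{theorem}

The case $X=L^1$ shows that $\int\phi\ne0$ is also necessary for this conclusion. We deduce the theorem from a uniqueness result in which no growth of $g$ is prescribed.

\begin{theorem}\label{thm:unique}
Let $\phi\in L^1(\R^n)$ be radial with $\int\phi=1$, and let $g:\R^n\to\R$ be continuous. If $|\phi_\sigma|*|g|(z)$ is locally bounded in $(\sigma,z)$ and $\phi_\sigma*g=0$ for all $\sigma>0$, then $g=0$.
\end{theorem}

The proof needs five lemmas, in all of which $\phi$ and $g$ are as in Theorem \ref{thm:unique}. Constants may depend on $n$, $\phi$ and $g$. The plan is as follows. Rapid growth of $g$ forces $\phi$ to be very small on wide annuli, which prevents $\widehat\phi$ from being very small at the corresponding frequencies. The equation then suppresses those frequencies in $g$. What remains has almost increasing averages, and this allows us to let $\sigma\to0$.

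For radial $\varphi\in L^1$, $x\ne0$ and $0<a<b$, polar coordinates give
\begin{equation}\label{eq:polar}
\int_a^b\varphi_\sigma(x)\dsig=\frac1{\varsigma|x|^n}\int_{|x|/b<|y|<|x|/a}\varphi(y)\dd y .
\end{equation}
For $J>1$ put
\[
a_J(x)=|x|^{-n}\int_{|x|/J<|y|<J|x|}|\phi(y)|\dd y,\qquad E_J=\int a_J(x)|g(x)|\dd x.
\]
By \eqref{eq:polar}, $E_J=\varsigma\int_{1/J}^J|\phi_\sigma|*|g|(0)\dd\sigma/\sigma<\infty$. We also define
\[
M(R)=\max(1,R)^n+\int_{B(R)}|g|,\qquad [G]=\sup_{R\ge1}\frac1{M(2R)}\int_{B(R)}|G| .
\]
Since $M\ge1$ is non-decreasing, $M(2\max(R,R'))\le M(2R)M(2R')$.

\begin{lemma}\label{lem:conv}
Let $H\in L^1$.
\begin{enumerate}
\item[(a)] We have $[\,|H|*|g|\,]\le\int|H(x)|M(2|x|)\dd x$.
\item[(b)] If $|H|\le\varepsilon a_J$ outside $B(L)$, then for $R\ge1$,
\[
\int_{B(R)}|H|*|g|\le\|H\|_{L^1}M(2\max(R,L))+C\varepsilon E_{2J}R^n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
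For (a), use $\int_{B(R)}|g(z-x)|\dd z\le M(R+|x|)\le M(2R)M(2|x|)$. For (b), the part of $g$ inside $B(2\max(R,L))$ gives the first term. If $x$ is outside this ball and $|z|<R$, then $L\le|x|/2<|z-x|<2|x|$. Hence $|H(z-x)|\le2^n\varepsilon a_{2J}(x)$, which gives the second term.
\end{proof}

Below, $\lambda$ and $r$ are powers of $2$ with $c_0\lambda\ge n+1$ and $r\ge1$. We always write
\[
k=c_0\lambda r\in\mathbb N,\qquad r^*=2^{10}r .
\]
Let $\mathcal K_\lambda$ consist of the real Schwartz functions whose Fourier transforms are supported in $\{\lambda\le|\xi|\le8\lambda\}$. Set
\begin{gather*}
\|h\|_{\lambda,r}=\int|h(x)|\max(1,|x|/r)^k\dd x,\\
\beta(\phi;\lambda,r)=\sup\Big\{\Big|\int\phi\gamma\Big|:\gamma\in\mathcal K_\lambda,\ \|\gamma\|_{\lambda,r}\le1\Big\}.
\end{gather*}
A filter $\Theta$ of any frequency that contains the factor $\Omega(x/r)^k$ satisfies $\|\Theta\|_{\lambda,r}\le\|\Lambda\|_{L^1}$.

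\begin{lemma}\label{lem:calderon}
With $C$ independent of $\lambda$ and $r$, every $h\in\mathcal K_\lambda$ satisfies
\[
\beta(\phi;\lambda,r)\,[(h\chi_{B(r^*)})*g]\le C\,16^{-k}M(2r^*)\|h\|_{\lambda,r}.
\]
\end{lemma}

\begin{proof}
Assume $\|h\|_{\lambda,r}=1$. Averaging over the orthogonal group shows that radial $\gamma$ suffice in the definition of $\beta$. Fix a radial $\gamma\in\mathcal K_\lambda$ with $\|\gamma\|_{\lambda,r}\le1$, and define $u^\sigma$ by
\[
\widehat{u^\sigma}(\xi)=\varsigma(2\pi)^{-n}\,\widehat h(\xi)\,|\sigma\xi|^n\,\widehat\gamma(\sigma\xi).
\]
This vanishes unless $1/8\le\sigma\le8$. Taking Fourier transforms and using polar coordinates, we obtain
\begin{equation}\label{eq:calderon}
\int_{1/8}^8u^\sigma*\varphi_\sigma\dsig=\Big(\int\varphi\gamma\Big)h
\qquad\text{for every radial }\varphi\in L^1 .
\end{equation}
Both sides are continuous, so this holds at every point.

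Let $\theta$ be a unit vector, $0\le m\le k$ and $\lambda\le|\xi|\le8\lambda$. Then
\[
|\partial_\theta^m\widehat h(\xi)|\le r^m,\qquad
|\partial_\theta^m(\widehat\gamma(\sigma\xi))|\le(8r)^m,\qquad
\big|\partial_\theta^m|\xi|^n\big|\le(16\lambda)^nr^m .
\]
The first two bounds follow from the definition of the norm. For the third, note that $(|\xi|^2+2t\,\xi\cdot\theta+t^2)^{n/2}$ is holomorphic and bounded by $(2|\xi|)^n$ in the disc $|t|<|\xi|$. Cauchy's estimate applies, and $m!\lambda^{-m}\le r^m$. The Leibniz rule now gives $|\partial_\theta^k\widehat{u^\sigma}|\le C\lambda^n(10r)^k$. By Fourier inversion with $\theta=x/|x|$, and since $\|\gamma\|_{L^\infty}\le C\lambda^n$,
\[
|u^\sigma(x)|+\|\gamma\|_{L^\infty}|h(x)|\le U(x):=C\lambda^{2n}(10r/|x|)^k .
\]
Because $k\ge n+1$ and $\lambda^{2n}r^n\le Ck^{2n}$,
\begin{equation}\label{eq:U}
\int_{|x|\ge r^*/2}U+\sup_{|x|\ge r^*/2}|x|^nU(x)\le Ck^{2n}(10/512)^k\le C\,16^{-k}.
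\end{equation}

Put $v^\sigma=u^\sigma\chi_{B(r^*/2)}$, $e^\sigma=u^\sigma-v^\sigma$, and
\[
H=\Big(\int\phi\gamma\Big)h\chi_{B(r^*)}-\int_{1/8}^8v^\sigma*\phi_\sigma\dsig .
\]
The function $v^\sigma(z)$ is bounded and compactly supported in $(\sigma,z)$. Thus the hypotheses on $g$ and Fubini's theorem give
\[
H*g=\Big(\int\phi\gamma\Big)(h\chi_{B(r^*)})*g .
\]
By \eqref{eq:calderon} and \eqref{eq:U}, $\|H\|_{L^1}\le C16^{-k}$.

Now fix $x$ with $|x|\ge r^*$, and let $\varphi$ be $\phi$ multiplied by the characteristic function of $\{y:|x|/16<|y|<16|x|\}$. In view of the support of $v^\sigma$, we have $v^\sigma*\phi_\sigma(x)=v^\sigma*\varphi_\sigma(x)$. Applying \eqref{eq:calderon} to $\varphi$ gives
\[
H(x)=\int_{1/8}^8e^\sigma*\varphi_\sigma(x)\dsig-\Big(\int\varphi\gamma\Big)h(x).
\]
The integral $\int_{1/8}^8|\varphi_\sigma(x')|\dd\sigma/\sigma$ vanishes when $|x'|\le|x|/128$. By \eqref{eq:polar} it is therefore at most $C|x|^{-n}\|\varphi\|_{L^1}$ for all $x'$. Together with \eqref{eq:U} this yields
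\[
|H(x)|\le C16^{-k}|x|^{-n}\|\varphi\|_{L^1}=C16^{-k}a_{16}(x).
\]
Lemma \ref{lem:conv}(b) gives $[H*g]\le C16^{-k}M(2r^*)$. Take the supremum over $\gamma$.
\end{proof}

The next lemma is a quantitative gap theorem. Write $\Phi(t)=\int_{t/2<|y|<2t}|\phi|$, and read $1/0$ as $\infty$.

\begin{lemma}\label{lem:gap}
There are $C$ and $\lambda_0$, independent of $r$, such that $\lambda\ge\lambda_0$ and $\beta(\phi;\lambda,r)\le4^{-k}$ imply
\[
\mathcal I(\lambda,r):=\frac1\lambda\int_1^r\min\Big\{\lambda t,\ \log_2^+\frac1{\Phi(t)}\Big\}\frac{{\rm d}t}{t^2}\le C .
\]
\end{lemma}

\begin{proof}
Let $\Theta(x)=\lambda^n\Lambda(\lambda x)\Omega(x/r)^k$ and $P=\phi*\Theta$, and let $e$ be a unit vector. By \eqref{eq:filter} and Fourier inversion, there is a constant $C_0$ such that $F(t)=P(te)/(C_0\lambda^n)$ extends to an entire function with $|F(\zeta)|\le e^{4\lambda|\operatorname{Im}\zeta|}$. By \eqref{eq:filter} we also have $P\to\phi$ in $L^1$ as $\lambda\to\infty$, uniformly in $r$. Since $P$ is radial and $\phi\ne0$, for large $\lambda$ there is a point $t_0$ in a fixed bounded interval with $|F(t_0)|\ge c\lambda^{-n}$. Lemma \ref{lem:log} gives
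\begin{equation}\label{eq:logF}
\int_1^\infty\log_2\frac1{|F(t)|}\,\frac{{\rm d}t}{t^2}\le C\lambda .
\end{equation}

Fix $t\in[1,r]$ and put $q=\lfloor c_0\lambda t\rfloor\le k$. Then $\widetilde\Theta(x)=\Theta(x)\Omega(4x/t)^q$ is another filter of frequency $\lambda$. Hence $\gamma(y)=(\Theta-\widetilde\Theta)(te-y)$ belongs to $\mathcal K_\lambda$, and $\|\gamma\|_{\lambda,r}\le2^{k+1}\|\Lambda\|_{L^1}$ because $t\le r$. The assumption on $\beta$ gives
\[
|P(te)-\phi*\widetilde\Theta(te)|\le C2^{-k}.
\]
Moreover $|\widetilde\Theta|\le C\lambda^n$ everywhere, and $|\widetilde\Theta|\le C\lambda^n2^{-q}$ outside $B(t/2)$. Consequently $|F(t)|\le C(2^{-q}+\Phi(t))$, so that
\[
\log_2\frac1{|F(t)|}\ge c_0\min\Big\{\lambda t,\ \log_2^+\frac1{\Phi(t)}\Big\}-C .
\]
Insert this in \eqref{eq:logF}.
\end{proof}

We now match a radius to each frequency. Put
\[
\ell_i=\lceil\log_2M(2^{i+3})\rceil,\qquad I(N)=\sum_{i=0}^N2^{-i}\ell_i .
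\]

\begin{lemma}\label{lem:radii}
There is a non-decreasing sequence of integers $m_j\ge0$, defined for all large $j$, such that $\lambda_j=2^j$ and $r_j=2^{m_j}$ satisfy
\begin{gather}
I(m_j+10)\le2^{-10}c_0\lambda_j,\label{eq:budget}\\
[(h\chi_{B(r_j^*)})*g]\le2^{-j}\|h\|_{\lambda_j,r_j}\qquad(h\in\mathcal K_{\lambda_j}).\label{eq:small}
\end{gather}
\end{lemma}

\begin{proof}
We drop the index $j$ from $m,\lambda,r$. Condition \eqref{eq:budget} implies $\ell_{m+10}\le k$, and hence $M(2r^*)\le2^k$.

\emph{Case 1: $I$ is bounded.} For large $j$, \eqref{eq:budget} holds for every $m$. Fix such a $j$ and consider
\[
\gamma(x)=\big((2\lambda)^n\Lambda(2\lambda x)-\lambda^n\Lambda(\lambda x)\big)\Omega(x/r)^k .
\]
Then $\gamma\in\mathcal K_\lambda$ and $\|\gamma\|_{\lambda,r}\le2\|\Lambda\|_{L^1}$. The value $\gamma(0)>0$ does not depend on $r$, and by Fourier inversion $\gamma$ and $\nabla\gamma$ are bounded uniformly in $r$. So for some small $\tau>0$ we have $\int\phi_\tau\gamma\ge\gamma(0)/2$ for all $r$, whence $\inf_r\beta(\phi_\tau;\lambda,r)>0$. The kernel $\phi_\tau$ satisfies the same hypotheses as $\phi$. Lemma \ref{lem:calderon} for $\phi_\tau$ bounds the left side of \eqref{eq:small} by $C_j8^{-k}\|h\|_{\lambda,r}$, with $C_j$ independent of $r$. It suffices to choose the $m_j$ successively large enough.

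\emph{Case 2: $I$ is unbounded.} For large $j$ let $m$ be the largest integer satisfying \eqref{eq:budget}. We claim that $\mathcal I(\lambda,r)\to\infty$ as $j\to\infty$. Once this is shown, Lemma \ref{lem:gap} gives $\beta(\phi;\lambda,r)>4^{-k}$ for large $j$. Lemma \ref{lem:calderon} then bounds the left side of \eqref{eq:small} by $C2^{-k}\|h\|_{\lambda,r}$, which suffices since $k\ge c_02^j$.

Let $b_l=\log_2^+\int_{\mathcal C_l}|g|$. Then $\ell_i\le C(i+1)+\sum_{l=1}^{i+3}b_l$, and the maximality of $m$ gives
\begin{equation}\label{eq:maximal}
2^{-10}c_0\lambda<I(m+11)\le C+16\sum_{l=1}^{m+14}2^{-l}b_l .
\end{equation}
Fix an integer $D\ge15$, and put
\[
J=2^{2D+1},\qquad b_l'=\max(0,\ b_l-nl-\log_2^+E_J),\qquad x_l=2^{-l}b_l'/\lambda .
\]
By \eqref{eq:maximal}, $\sum_{l=2D}^{m+14}x_l\ge2^{-15}c_0$ when $j$ is large enough in terms of $D$.

Let $2D\le l\le m+14$ and $D\le d\le2D$. The interval $[2^{l-d},2^{l-d+1}]$ lies in $[1,r]$. For $t$ in this interval we have $a_J\ge2^{-nl}\Phi(t)$ on $\mathcal C_l$. Thus $\Phi(t)\int_{\mathcal C_l}|g|\le2^{nl}E_J$, and so $\log_2^+(1/\Phi(t))\ge b_l'$. The interval therefore contributes at least $\frac12\min(1,2^dx_l)$ to $\mathcal I(\lambda,r)$.

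If all these $x_l$ are at most $2^{-D}$, take $d=D$ and sum over $l$ to get $\mathcal I(\lambda,r)\ge2^{D-16}c_0$. Otherwise fix $l$ with $x_l>2^{-D}$ and sum over $d$ to get $\mathcal I(\lambda,r)\ge D/2$. As $D$ is arbitrary, the claim follows.
\end{proof}

\begin{lemma}\label{lem:low}
For every $\delta>0$ there is a bounded function $\Psi$ of compact support with $[g-\Psi*g]\le\delta$.
\end{lemma}

\begin{proof}
For large $j$ put $k_j=c_0\lambda_jr_j$ and
\[
\Theta_j(x)=\lambda_j^n\Lambda(\lambda_jx)\,\Omega(x/r_j)^{k_j}\,\Omega(x/r_{j-1})^{k_{j-1}}\prod_{i=0}^{m_j+10}\Omega(2^{-i}x)^{\ell_i}.
\]
By \eqref{eq:budget} this is a filter of frequency $\lambda_j$. Let $\Psi_j=\Theta_j\chi_{B(r_j^*)}$. If $2^{i+1}\le|x|\le2^{i+2}$, then $|\Omega(2^{-i}x)|^{\ell_i}\le2^{-\ell_i}\le1/M(2|x|)$. Hence
\begin{equation}\label{eq:Psi}
|\Psi_j(x)|M(2|x|)\le M(4)\,\lambda_j^n|\Lambda(\lambda_jx)|\min(1,r_{j-1}/|x|)^{k_{j-1}}.
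\end{equation}
Write
\[
\Psi_{j+1}-\Psi_j=(\Theta_{j+1}-\Theta_j)\chi_{B(r_j^*)}+\Psi_{j+1}\chi_{\R^n\setminus B(r_j^*)}.
\]
Here $\Theta_{j+1}-\Theta_j\in\mathcal K_{\lambda_j}$, and both filters contain the factor $\Omega(x/r_j)^{k_j}$. Apply \eqref{eq:small} to the first term, and Lemma \ref{lem:conv}(a) with \eqref{eq:Psi} to the second. We obtain
\[
[(\Psi_{j+1}-\Psi_j)*g]\le C2^{-j}+C2^{-10k_j}\le C2^{-j}.
\]

For each $\varepsilon>0$, \eqref{eq:Psi} gives $\int_{|x|\ge\varepsilon}|\Psi_j(x)|M(2|x|)\dd x\to0$. Also $\|\Psi_j\|_{L^1}\le\|\Lambda\|_{L^1}$ and $\int_{B(\varepsilon)}\Psi_j\to1$ by \eqref{eq:filter}. Lemma \ref{lem:conv}(a) and the continuity of $g$ now show that $\Psi_j*g\to g$ in $L^1_{\rm loc}$. Summing the telescoping series on each ball gives $[g-\Psi_j*g]\le C2^{-j}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Take $\Psi$ from Lemma \ref{lem:low} with $\delta=2^{-n-2}$. The function $\psi=(\log2)^{-1}\int_{1/2}^1\phi_\sigma\dd\sigma/\sigma$ is integrable with integral $1$. So for some $\tau\in(0,1)$ the function $H=\Psi-\Psi*\psi_\tau$ satisfies $\|H\|_{L^1}\le\delta$. Fubini's theorem gives $H*g=\Psi*g$. By \eqref{eq:polar}, $|\psi_\tau|\le Ca_{2/\tau}$, so $|H|\le Ca_{4/\tau}$ outside a large ball. Apply Lemma \ref{lem:conv}(b) to the second term in $g=(g-\Psi*g)+H*g$. This gives
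\begin{equation}\label{eq:growth}
M(R)\le2\delta M(2R)+CR^n
\end{equation}
for large $R$, and hence for all $R\ge1$ after enlarging $C$.

Put $A(R)=R^{-n}M(R)\ge1$. Then $A(R)\le\frac12A(2R)+C$, and by iteration $A(R)\le A(2^lR)+2C$ for all $l\ge0$. Since $M$ is non-decreasing, it follows that
\begin{equation}\label{eq:increasing}
A(R)\le CA(R')\qquad(1\le R\le R').
\end{equation}
Define
\[
G(t)=\int_{t<|x|<2t}\frac{g(x)}{|x|^n}\dd x,\qquad G^*(t)=\int_{t<|x|<2t}\frac{|g(x)|}{|x|^n}\dd x .
\]
For $t\ge1$ we have $G^*(t)\le2^nA(2t)$ and $M(2t)\le M(t)+(2t)^n(1+G^*(t))$. The latter bound and \eqref{eq:growth} give $A(2t)\le C(1+G^*(t))$. Moreover $G^*$ is bounded on $(0,1]$. Thus \eqref{eq:increasing} yields
\[
|G(\varepsilon|y|)|\le C(1+G^*(|y|))\qquad(0<\varepsilon\le1,\ y\ne0),
\]
and $\int|\phi(y)|G^*(|y|)\dd y\le E_2<\infty$. On the other hand, by \eqref{eq:polar},
\[
\int\phi(y)G(\varepsilon|y|)\dd y=\varsigma\int_\varepsilon^{2\varepsilon}\phi_\sigma*g(0)\dsig=0 .
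\]
Since $G(t)\to\varsigma(\log2)g(0)$ as $t\to0$, dominated convergence gives $g(0)=0$. Every translate of $g$ satisfies the same hypotheses, so $g=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:radial}]
Normalize $\int\phi=1$. If $S_1$ is not dense, take $\nu\ne0$ from Lemma \ref{lem:dual}. Then $\phi_\sigma*\nu=0$ everywhere, and $|\phi_\sigma|*|\nu|(z)$ is locally bounded in $(\sigma,z)$ by admissibility. For each $f\in C_{\rm c}(\R^n)$, Theorem \ref{thm:unique} applies to $g=f*\nu$. Hence $f*\nu=0$ for all such $f$, which contradicts $\nu\ne0$.
\end{proof}

\subsection{Park--Sandberg \cite{PS} (1993): general kernels}\label{s3.2}

Without radial symmetry, averaging over $\sigma$ spreads the kernel along rays instead of over annuli. For $y\in\R^n$, let $T_y$ be the tube of points at distance less than $1$ from the segment joining $0$ and $y$.

\begin{theorem}\label{thm:tube}
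Let $s\ge0$ and suppose that
\begin{equation}\label{eq:tube}
\|\chi_{T_y}\|_X\le C(1+|y|)^{1+s}\qquad(y\in\R^n).
\end{equation}
If $(1+|x|)^s\phi\in L^1(\R^n)$, $\int\phi\ne0$ and $S_1\subset X$, then $S_1$ is dense in $X$.
\end{theorem}

\begin{proof}
Otherwise take $\nu\ne0$ from Lemma \ref{lem:dual}. Let $f\in C_{\rm c}(\R^n)$ be supported in $B(L)$, and define the continuous function
\[
G(y)=\int_1^2\int f(x-\sigma y)\dd\nu(x)\dd\sigma .
\]
Cover $B(L)$ by finitely many open balls of radius $1/2$ with centers $v_i$. For fixed $x$, the set $\{\sigma\in[1,2]:|x-\sigma y|<L\}$ has length at most $C/(1+|y|)$. If it contains a point $\sigma$, then $x=\sigma(y+v)$ with $|v|<L$, so $x\in T_{2(y+v_i)}$ for some $i$. Hence \eqref{eq:tube} gives
\[
\int_1^2\int|f(x-\sigma y)|\dd|\nu|(x)\dd\sigma\le C(1+|y|)^s .
\]
By Fubini's theorem, for $0<\varepsilon\le1$,
\[
\int\phi(y)G(\varepsilon y)\dd y=\int_1^2\int f(z)\int\phi_{\varepsilon\sigma}(x-z)\dd\nu(x)\dd z\dd\sigma=0 .
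\]
Letting $\varepsilon\to0$, dominated convergence gives $\int f\dd\nu=G(0)=0$. This contradicts $\nu\ne0$.
\end{proof}

\begin{theorem}\label{thm:weighted}
Let $p(\cdot)$ be an exponent, let $s\ge0$, and let $w$ be a Borel function with
\begin{equation}\label{eq:weight}
0\le w(x)\le C(1+|x|)^{(1+s)p(x)-1}.
\end{equation}
If $(1+|x|)^s\phi\in L^1(\R^n)$, $\int\phi\ne0$ and $S_1\subset L^{p(\cdot)}(w\dd x)$, then $S_1$ is dense in $L^{p(\cdot)}(w\dd x)$.
\end{theorem}

\begin{proof}
On $T_y$ we have $1+|x|\le2+|y|$. Hence
\[
\rho\big((2+|y|)^{-1-s}\chi_{T_y}\big)\le C|T_y|/(2+|y|)\le C,
\]
and Theorem \ref{thm:tube} applies.
\end{proof}

\begin{remark}
The case $s=0$, $w=1$ is \cite[Theorem 3.9]{INST} without the restriction $p_->1$. The inclusion $S_1\subset L^{p(\cdot)}$ is used tacitly there. It holds if $\phi\in L^1\cap L^{p_+}$, but it does not follow from $\phi\in L^1\cap L^{p(\cdot)}$, and it cannot be omitted.

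To see this, let $n\ge2$ and put $d(x)=\big||x|-1\big|$,
\[
p=2+\min(1,d),\qquad\phi=d^{-1/2}|\log d|^{-1}\chi_{\{0<d<1/2\}}.
\]
Then $\phi\in L^1\cap L^{p(\cdot)}$. Suppose that a network, after like terms are collected, contains a neuron other than $\phi$. On the singular sphere of this neuron choose a point lying neither on the unit sphere nor on the other singular spheres. Near this point $p\ge2+\varepsilon$ for some $\varepsilon>0$, while the network is not in $L^{2+\varepsilon}$. Thus $S_1\cap L^{p(\cdot)}=\R\phi$.
\end{remark}

\subsection{Density in Herz spaces}\label{s3.3}

Let $1\le p,q<\infty$ and $\alpha\in\R$, and put $\mathcal C_0=B(1)$. The non-homogeneous Herz space $K_p^{\alpha,q}(\R^n)$ is given, up to equivalence, by the norm
\[
\Big(\sum_{l\ge0}2^{l\alpha q}\|f\chi_{\mathcal C_l}\|_{L^p}^q\Big)^{1/q}.
\]
It is an order continuous Banach function space. The next result contains \cite[Theorem 3.12]{INST}, where $\phi$ is a Schwartz function and $p,q>1$.

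\begin{theorem}
Let $\phi\in L^1\cap K_p^{\alpha,q}$ with $\int\phi\ne0$, and put $s=\max(0,\alpha+1/p-1)$. If $\phi$ is radial, or if $(1+|x|)^s\phi\in L^1$, then $S_1$ is dense in $K_p^{\alpha,q}(\R^n)$.
\end{theorem}

\begin{proof}
For $(\sigma,z)$ in a compact set, $x\mapsto(x-z)/\sigma$ maps $\mathcal C_l$ into the union of the $\mathcal C_{l'}$ with $|l'-l|\le N$, where $N$ is fixed. Hence $\phi$ is admissible. The tube $T_y$ meets $\mathcal C_l$ only if $2^l\le2(1+|y|)$, and $|T_y\cap\mathcal C_l|\le C2^l$. Since $\alpha+1/p\le1+s$, \eqref{eq:tube} holds. Apply Theorem \ref{thm:radial} or Theorem \ref{thm:tube}.
\end{proof}

\subsection{Failure of density beyond the critical weight}\label{s3.4}

We finally show that \eqref{eq:weight} is optimal for every exponent and every $s$. In particular, radial symmetry cannot be dropped from Theorem \ref{thm:radial} when $n\ge2$.

\begin{theorem}\label{thm:sharp}
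Let $n\ge2$, let $p(\cdot)$ be an exponent, and let $s\ge0$. Suppose that $\omega:[0,\infty)\to[1,\infty)$ tends to infinity. Then there are a locally bounded weight $w$ with
\begin{equation}\label{eq:over}
1\le w(x)\le\omega(|x|)(1+|x|)^{(1+s)p(x)-1}
\end{equation}
and a bounded smooth function $\phi\ge0$ with $(1+|x|)^s\phi\in L^1$ and $\int\phi=1$, such that $\phi$ is admissible for $L^{p(\cdot)}(w\dd x)$ but $S_1$ is not dense in this space.
\end{theorem}

We write neurons as $\phi(ax+b)$ and exhaust the parameter space by the compact convex sets
\[
K_m=\{(a,b)\in\R\times\R^n:2^{-m}\le a\le2^m,\ |b|\le m\}.
\]
For $m\ge2$ choose a smooth function $0\le\zeta_m\le1$, supported in $K_m$ and equal to $1$ near $K_{m-1}$. Put
\[
N_m(F)=(2\pi)^{-n-1}\|\widehat{\zeta_mF}\|_{L^1(\R^{n+1})}.
\]
This is a continuous seminorm on $C^\infty(\R^{n+1})$. It depends only on $F|_{K_m}$, and it dominates $\max_{K_{m-1}}|F|$.

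A \emph{ridge function} is a function $h(\theta\cdot v)$ of $v=(a,b)$, where $h\in C^\infty(\R)$ and $\theta\in\R^{n+1}$. The second half of the next proof is a dual form of the support theorem for the Radon transform \cite{Helgason}. It uses differentiation with respect to $\theta$, as in \cite{LLPS}.

\begin{lemma}\label{lem:ridge}
Let $m\ge2$, and let $F\in C^\infty(\R^{n+1})$ be real with $N_m(F)<2^{-m}$. Then there are finitely many ridge functions $G_l\ge0$ and signs $\iota_l=\pm1$ such that
\[
N_{m+1}\Big(F+\sum_l\iota_lG_l\Big)<2^{-m-1},\qquad\sum_l\max_{K_{m-1}}G_l<2^{2-m}.
\]
\end{lemma}

\begin{proof}
On $K_{m+1}$ we have $F=F_1+F_2$, where $F_1=\zeta_mF$ and $F_2=\zeta_{m+2}(1-\zeta_m)F$.

Riemann sums for the Fourier inversion integral approximate $F_1$ in $C^\infty$ by finite sums $\sum_ic_i\cos(\theta_i\cdot v+t_i)$ with $c_i\ge0$ and $\sum_ic_i<2^{-m}$. Each term is the difference of the non-negative ridge functions $c_i(1+\cos(\theta_i\cdot v+t_i))$ and $c_i$. Their maxima add up to less than $2^{2-m}$.

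Next consider the ridge functions $h(\theta\cdot v)$ for which $h$ vanishes on $(-\infty,c]$ for some $c>\max_{v\in K_{m-1}}\theta\cdot v$. They vanish on $K_{m-1}$, and each is a difference of two non-negative ones. Let $V$ be their closed span in $C^\infty$. It remains to show that $F_2\in V$.

The condition on $\theta$ is open, so differentiation in $\theta$ gives $v^\kappa h^{(|\kappa|)}(\theta\cdot v)\in V$ for each multi-index $\kappa$. Replace $h$ by its repeated primitives that vanish on $(-\infty,c]$, and use the density of polynomials in $C^\infty$. It follows that $u(v)h(\theta\cdot v)\in V$ for every smooth $u$. The support of $F_2$ is compact and disjoint from the convex set $K_{m-1}$. By separation and compactness, some finite sum $\Sigma$ of these ridge functions is positive on that support. Thus $F_2=(F_2/\Sigma)\Sigma\in V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
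We construct $\phi=\sum\varphi_l$ together with an annihilator $g=\sum g_l$. Each block consists of a function $0\le\varphi_l\in C_{\rm c}^\infty(\R^n)$ and a multiple $g_l$ of $\chi_{Q_l}$, where the sets $Q_l$ are bounded and pairwise disjoint. Finitely many blocks are added at each step $m=2,3,\dots$. Let $\phi^{(m)}$ and $g^{(m)}$ be the sums over the blocks present before step $m$. We shall maintain
\begin{equation}\label{eq:induction}
N_m(W_m)<2^{-m},\quad\text{where}\quad W_m(a,b)=\int\phi^{(m)}(ax+b)g^{(m)}(x)\dd x .
\end{equation}
Start with any $\varphi_0$ of integral $1$, with $Q_0=B(1)$, and with $g_0=c\chi_{Q_0}$, where $c>0$ is so small that \eqref{eq:induction} holds for $m=2$. We set $w=1$ outside $\bigcup_{l\ge1}Q_l$.

\emph{Step $m$.} Apply Lemma \ref{lem:ridge} to $W_m$, labelling the ridge functions with new indices. Choose $\delta_l>\max_{K_{m-1}}G_l$ with $\sum\delta_l<2^{2-m}\le1$. We realize the $G_l$ one after another.

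Let $G_l(a,b)=h(\theta_0a+\theta'\cdot b)$. Since $n\ge2$, there is a unit vector $e\perp\theta'$. Let $\pi$ be the orthogonal projection onto $e^\perp$, so that $G_l(a,b)=G_l(a,\pi b)$. For parameters $\varepsilon,\eta\in(0,1)$ and $R\ge1$ put
\begin{gather*}
Q_l=\{x:R\le x\cdot e\le(1+\eta)R,\ |\pi x|\le\eta\},\qquad A_l=R^{1+s}/\varepsilon,\\
\varphi_l(y)=\frac1{A_l}(\zeta_{m+2}G_l)\Big(\frac{y\cdot e}R,\pi y\Big),\qquad
g_l=\iota_l\frac{A_l}{|Q_l|}\chi_{Q_l},\\
w(x)=\frac{\delta_l}{|Q_l|}\Big(\frac{A_l}{\delta_l}\Big)^{p(x)}\quad(x\in Q_l).
\end{gather*}

We have $\|\varphi_l\|_{L^\infty}+\int(1+|y|)^s\varphi_l(y)\dd y\le C\varepsilon$ uniformly in $R\ge1$. First fix $\varepsilon$ so that this is at most $\delta_l$.

For $x=tRe+x'\in Q_l$ with $x'\perp e$,
\[
A_l\varphi_l(ax+b)=(\zeta_{m+2}G_l)\Big(at+\frac{b\cdot e}R,\ ax'+\pi b\Big).
\]
As $\eta\to0$ and $R\to\infty$, this function of $(a,b)$ tends to $(\zeta_{m+2}G_l)(a,\pi b)$ in $C^\infty$, uniformly in $x\in Q_l$. The limit equals $G_l$ on $K_{m+1}$. So we can next fix $\eta$ so small that, for all large $R$, we have $|Q_l|\le R$,
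\begin{equation}\label{eq:diagonal}
A_l\varphi_l(ax+b)\le\delta_l\qquad(x\in Q_l,\ (a,b)\in K_{m-1}),
\end{equation}
and $\int\varphi_l(ax+b)g_l(x)\dd x$ is within a prescribed $N_{m+1}$-distance of $\iota_lG_l$. We prescribe these distances so that their sum is less than $2^{-m-1}-N_{m+1}(W_m+\sum\iota_lG_l)$.

Finally we choose $R$. On $Q_l$,
\[
w(x)=\delta_l^{1-p(x)}\varepsilon^{-p(x)}\frac R{|Q_l|}\,R^{(1+s)p(x)-1}.
\]
Here $R/|Q_l|\ge1$ does not depend on $R$, and $|x|\ge R$. So \eqref{eq:over} holds on $Q_l$ for large $R$. Both $Q_l$ and $\operatorname{supp}\varphi_l$ lie outside $B(2^{-m-2}R)$. For large $R$ they therefore avoid $B(m)$, and for every earlier block $l'$ we have $Q_l\cap Q_{l'}=\emptyset$ and
\begin{equation}\label{eq:cross}
\varphi_l(a\cdot+b)\chi_{Q_{l'}}=\varphi_{l'}(a\cdot+b)\chi_{Q_l}=0\qquad((a,b)\in K_{m+1}).
\end{equation}
By \eqref{eq:cross}, on $K_{m+1}$ the difference $W_{m+1}-W_m$ is the sum of the integrals $\int\varphi_l(ax+b)g_l(x)\dd x$ over the new blocks. Hence \eqref{eq:induction} holds for $m+1$.

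\emph{Conclusion.} The sums defining $\phi$ and $g$ are locally finite, and $\sum_{l\ge1}\delta_l<\infty$. Thus $\phi$ is smooth, bounded and non-negative, $(1+|x|)^s\phi\in L^1$, and $\int\phi\ge1$. The weight $w$ is locally bounded and satisfies \eqref{eq:over}.

Let $(a,b)\in K_{m-1}$. If block $l$ was added at step $m$ or later, then \eqref{eq:cross} and \eqref{eq:diagonal} give $\phi(ax+b)=\varphi_l(ax+b)\le\delta_l/A_l$ on $Q_l$. Hence
\[
\int_{Q_l}\phi(ax+b)^{p(x)}w(x)\dd x\le\delta_l .
\]
Off these sets $w$ is bounded, and $\phi\in L^1\cap L^\infty$. So $\rho(\phi(a\cdot+b))$ is bounded on $K_{m-1}$, which proves admissibility.

The inequality $t\le1+t^{p(x)}$ with $t=A_l|f(x)|/\delta_l$ gives
\[
\int|fg_l|\le\delta_l+\int_{Q_l}|f|^{p(x)}w\dd x\qquad(l\ge1).
\]
Also $\int|fg_0|\le c(|Q_0|+\rho(f))$. Therefore $f\mapsto\int fg\dd x$ is a non-zero bounded functional on $L^{p(\cdot)}(w\dd x)$, given by an absolutely convergent integral. For fixed $a>0$, $b\in\R^n$ and large $m$, \eqref{eq:cross} and \eqref{eq:induction} show that
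\[
\Big|\int\phi(ax+b)g^{(m)}(x)\dd x\Big|=|W_m(a,b)|<2^{-m}.
\]
Letting $m\to\infty$, we see that the functional annihilates $S_1$. It remains to divide $\phi$ by its integral.
\end{proof}

\begin{remark}
We do not know whether admissibility in Theorem \ref{thm:radial} can be weakened to the inclusion $S_1\subset X$. Nor do we claim that \eqref{eq:weight} is optimal when $n=1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BL} H.-Q. Bui and R. S. Laugesen, Uniqueness for the continuous wavelet transform, arXiv:1103.3317.

\bibitem{Calderon} A. P. Calder\'on, Intermediate spaces and interpolation, the complex method, Studia Math. \textbf{24} (1964), 113--190.

\bibitem{CO} \'A. Capel and J. Oc\'ariz, Approximation with neural networks in variable Lebesgue spaces, arXiv:2007.04166.

\bibitem{Cybenko} G. Cybenko, Approximation by superpositions of a sigmoidal function, Math. Control Signals Systems \textbf{2} (1989), 303--314.

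\bibitem{FG} H. G. Feichtinger and A. Gumber, Completeness of shifted dilates in invariant Banach spaces of tempered distributions, arXiv:2008.06119.

\bibitem{Helgason} S. Helgason, The Radon Transform, 2nd ed., Birkh\"auser, Boston, 1999.

\bibitem{Ingham} A. E. Ingham, A note on Fourier transforms, J. London Math. Soc. \textbf{9} (1934), 29--32.

\bibitem{INST} M. Izuki, T. Noi, Y. Sawano and H. Tanaka, Some density theorems in neural network with variable exponent, arXiv:2504.14476.

\bibitem{Kahane} C. S. Kahane, On the density of the dilations and translates of function in $L_1$, \v Casopis P\v est. Mat. \textbf{101} (1976), 234--236.

\bibitem{Koosis} P. Koosis, The Logarithmic Integral I, Cambridge University Press, Cambridge, 1988.

\bibitem{LLPS} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, Neural Networks \textbf{6} (1993), 861--867.

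\bibitem{PS} J. Park and I. W. Sandberg, Approximation and radial-basis-function networks, Neural Computation \textbf{5} (1993), 305--316.

\end{thebibliography}

\end{document}
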